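\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Cost of Precision in Weighted Bribery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Faliszewski~\cite{Fal07} showed that bribery of weighted, priced voters
has an FPTAS under plurality, and also under approval with a price for
each flipped approval. We ask how the running time on an instance $I$
must depend on the error $\eps$. For approval, time $\poly(|I|)/\eps$
suffices. For plurality, we show that time $\poly(|I|)\,\eps^{-\gamma}$
with $\gamma<2$ would give an exponential speedup over exhaustive search
for Max-SAT with clauses of unbounded width. We give a scheme with
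$\gamma=5/2$, based on an exact dynamic program that uses $O(nB^{5/2})$
operations for $n$ voters and budget $B$. Finally we prove, with no
complexity assumption, that the exponent $5/2$ of $B$ is optimal among
dynamic programs that keep all tied best solutions, whatever polynomial
in $n$ is allowed. For unrestricted algorithms the range between $2$ and
$5/2$ remains open.
\end{abstract}

\section{Introduction}

Agents who must act together often settle their differences by voting,
and their votes need not count equally. Whoever cares about the result
then has a reason to interfere with it. Bartholdi, Tovey, and Trick
proposed to measure the danger by the computational effort that such
interference takes, first for insincere voting~\cite{BTT89} and then for
control of the procedure~\cite{BTT92}. Faliszewski, Hemaspaandra, and
Hemaspaandra~\cite{FHH09} did the same for bribery, where one pays voters
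to change their ballots.

Under plurality, bribery is NP-complete once voters have both weights and
prices, but it is solvable in polynomial time if either are written in
unary~\cite{FHH09}. Faliszewski~\cite{Fal07} scaled the prices to obtain a
fully polynomial-time approximation scheme (FPTAS). The same proof covers
approval voting with a separate price for flipping each approval. Later
work on approximating bribery, such as~\cite{BFH08,FMS19}, asks mainly
which ratios are attainable for other rules and pricing models. We know
of no lower bound on the running time of these two schemes beyond what
they inherit from Knapsack.

In this paper we ask how fast the schemes can be made. Knapsack has an
FPTAS whose running time is linear in $1/\eps$ and polynomial in the size
of the instance, and both bribery problems look like collections of
knapsacks, one for each candidate. For approval this picture is right.
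Under plurality, however, a bribed voter both lowers one rival and raises
the score that all rivals are allowed to keep. We show that this feedback
can hold as much information as the budget does. Our results are as
follows.
\begin{enumerate}
\item An FPTAS for plurality with running time
$\poly(|I|)\,\eps^{-\gamma}$ solves Max-SAT on $N$ variables, with clauses
of any width, in time $2^{(\gamma/2+\delta)N}$ times a polynomial, for
every $\delta>0$ (Theorem~\ref{thm:main}). So $\gamma\ge2$ unless
exhaustive search for that problem can be beaten exponentially.
\item The exponent $\gamma=5/2$ is attainable for plurality, through an
exact algorithm with $O(nB^{5/2})$ operations for $n$ voters and budget
$B$. For approval, $\gamma=1$ is attainable (Theorem~\ref{thm:alg}).
\item Among dynamic programs that keep all tied best solutions
(Definition~\ref{def:dp}), the exponent of $B$ for plurality is exactly
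$5/2$ (Theorem~\ref{thm:dp}). This result is unconditional.
\end{enumerate}

The closest earlier lower bounds concern packing problems. Abboud,
Bringmann, Hermelin, and Shabtay~\cite{ABHS22} derived from the Strong
Exponential Time Hypothesis that Subset Sum needs time nearly linear in
its target. Bringmann, D\"urr, and W\k{e}grzycki~\cite{BDW26} obtained
higher exponents for problems with several bins. Cygan et
al.~\cite{CMWW19} related Knapsack to $(\min,+)$-convolution, which gives a
quadratic bound only when the number of items is comparable to the
capacity. We cannot use the hypotheses behind these results. Truly
subquadratic convolution~\cite{AV26} and subexponential algorithms for
satisfiability of bounded width (see~\cite{Ring26,MIT26}) were reported in
2026. We therefore reduce from formulas with polynomially many clauses of
unbounded width, for which we know of no exponential speedup, and we
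complement the reduction with a bound that assumes nothing.

Several of our tools are borrowed. Splitting variables into blocks and
checking that copies of a block agree by means of one sum comes
from~\cite{ABHS22}, and rests on Behrend's convexity
argument~\cite{Beh46}. Guessing a count for each block also occurs
in~\cite{BDW26}. Counting the solutions that can pass through one node of
a dynamic program goes back to Jerrum and Snir~\cite{JS82}; see Jukna's
book~\cite{Juk23}.

\section{Preliminaries}

In this section we fix notation for bribery and say what we mean by a
dynamic program.

An instance $I$ of plurality-weighted-\$bribery has a preferred candidate
$p$, further candidates called \emph{rivals}, and $n$ voters. We write
$m$ for the number of rivals and $|I|$ for the length of the instance,
with numbers in binary. Voter $v$ supports one candidate and has a weight
$w_v$ and a price $\pi_v$, both nonnegative integers. The score of a
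candidate is the total weight of its supporters, and all candidates of
highest score win. Let $V_c$ be the set of supporters of rival $c$, and
let the \emph{lead} $d_c$ be the score of $c$ minus that of $p$.

We may assume that only supporters of rivals are bribed and that they all
switch to $p$. A \emph{bribery} is thus a set $S\subseteq\bigcup_cV_c$. We
write $w(S)$ for its weight, $\pi(S)$ for its cost, and
$S_c=S\cap V_c$. Its \emph{margin} is
\[
  \mar(S)=\min_c\,\bigl(w(S)+w(S_c)-d_c\bigr),
\]
and it is \emph{successful} if $\mar(S)\ge0$. The decision problem asks
for a successful bribery of cost at most a given budget $B$. An FPTAS
outputs a successful bribery whose cost is at most $1+\eps$ times the
optimum, in time polynomial in $|I|$ and $1/\eps$. A successful bribery is
\emph{best} if it has minimum cost and, subject to that, maximum margin.

In approval-weighted-\$bribery$'$ a voter gives his or her weight to each
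approved candidate, and every voter--candidate pair has its own price for
flipping the approval. The goal is again to make $p$ a winner.

In Max-SAT we are given $M$ clauses over $N$ Boolean variables and seek
the least number of clauses that an assignment can violate. There is no
bound on the width of the clauses.

\begin{definition}\label{def:dp}
A \emph{dynamic program} is a directed acyclic graph with a designated
output node. Each source is blank or is labeled by a supporter of a
rival. Every other node has two inputs and is a \emph{choice} node or a
\emph{join} node. A \emph{derivation} from a node is a tree obtained by
unfolding the graph from that node, keeping one input at each choice node
and both inputs at each join node. It \emph{yields} the set of voters at
its leaves, and it is \emph{simple} if no voter labels two leaves. The
program \emph{solves} a plurality instance if
\begin{itemize}
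\item[(a)] every derivation from the output yields a successful bribery,
and
\item[(b)] every best bribery is yielded by a simple derivation from the
output.
\end{itemize}
\end{definition}

One should think of the graph of back-pointers of a table, with all ties
kept. The graph may be designed for one instance, using unlimited
computation. Condition~(b) is what prevents it from storing just one
answer.

For example, fix the weights and take any circuit of $\min$ and $+$ gates
that computes the optimal cost from the prices and the constant $0$. It
solves the instance for every choice of positive prices. For~(a), put
price $0$ on the yield of a derivation and price $1$ elsewhere. For~(b),
note that a best bribery $S$ is a minimal successful set, and put price
$1$ on $S$ and $n+1$ elsewhere. A derivation attaining the optimum $|S|$
then has exactly $|S|$ labeled leaves and, by~(a), yields $S$.

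\section{The Cost of Precision}

We begin with the lower bound that applies to all algorithms. Let $U$
denote the largest weight, price, or budget in an instance.

\begin{theorem}\label{thm:main}
Let $\gamma>0$. Suppose that plurality-weighted-\$bribery has an FPTAS
with running time $\poly(|I|)\,\eps^{-\gamma}$, or can be decided in time
$\poly(|I|)\,U^{\gamma}$. Then for every $\delta>0$, Max-SAT can be solved
in time $2^{(\gamma/2+\delta)N}\poly(N,M)$.
\end{theorem}

Let us first explain the idea. A budget of about $2^{N/2}$ has enough
digits to check the consistency of half of the variables. We store the
other half in the final score of $p$. All rivals start with the same
lead. A few of them can be defeated by buying one expensive voter, and we
force the briber to spend exactly the same amount on each of the others.
This amount encodes an assignment, and every rival can test it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
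An FPTAS run with $\eps=1/(B+1)$ decides whether the optimum is at most
$B$. So we may assume a decision algorithm with running time
$O(|I|^\kappa U^\gamma)$ for a constant $\kappa$.

Fix a large integer $r$; hidden constants may depend on it. After adding
unused variables we have $N=2ra$. Put $D=2^a$ and split the variables
into blocks $x_1,\dots,x_r,y_1,\dots,y_r$, each with values in
$\{0,\dots,D-1\}$. We identify $(x_1,\dots,x_r)$ with the integer
$x=\sum_ix_iD^{i-1}<D^r$.

We build one instance for each tuple $(q_0,\dots,q_r)$ of nonnegative
integers with sum at most $M$. Here $q_0$ is the number of clauses we
give up, and $q_i$ is the number of clauses assigned to block $y_i$. Set
$q_j=1$ for $r<j\le3r$, and let
\begin{gather*}
 Q=\sum_{j=0}^{3r}q_j,\qquad m=1+M+rD+r,\qquad \mu=m-Q\ge1,\qquad
 \Lambda=MD,\\
 \rho=r+1,\qquad g=r\rho^{r+1}+\sum_{i=0}^r\rho^i,\\
 Z_1=(Q+2)m\Lambda^r,\qquad Z_2=2mgZ_1,\qquad Z_3=(QMD^2+1)Z_2 .
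\end{gather*}

\paragraph{The voters.}
The weight of a \emph{light} voter is $\mu$ times its price, and that of
a \emph{heavy} voter is $\mu+1$ times its price. For $1\le i\le r$,
$0\le\tau<D$, and a flag $\phi\in\{0,1\}$, a light voter
$\langle i,\tau,\phi\rangle$ has price
\[
  \tau D^{i-1}+Z_1(\rho^{r+1}+\rho^i+\phi).
\]
A heavy voter $[j,\alpha,\beta]$, said to be of type $j$, has price $H$
plus the \emph{offset}
\[
  Z_3(Q+1)^j+Z_2\beta+\alpha,
\]
where $H$ is defined below. The $m$ rivals and their supporters are the
following.
\begin{itemize}
\item The \emph{reference} rival has light voters of prices
$1,2,4,\dots,D^r/2$ and $gZ_1$.
\item Each clause has a rival with all light voters
$\langle i,\tau,0\rangle$, and with $\langle i,\tau,1\rangle$ whenever
$x_i=\tau$ satisfies the clause. It has a heavy voter $[0,0,0]$, and a
heavy voter $[i,\tau\Lambda^{i-1},\tau^2]$ whenever $y_i=\tau$ satisfies
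the clause.
\item For $1\le i\le r$ and $0\le\sigma<D$, the \emph{probe} $(i,\sigma)$
has all light voters $\langle i',\tau,0\rangle$, the light voters
$\langle i,\tau,1\rangle$ with $\tau\ne\sigma$, and one heavy voter
$[r+i,-\mu\sigma D^{i-1},0]$.
\item For $1\le i\le r$, the \emph{anchor} $i$ has no light voters. It has
a heavy voter $[2r+i,-q_i\eta\Lambda^{i-1},-q_i\eta^2]$ for each
$0\le\eta<D$.
\end{itemize}
Always $|\alpha|\le m\Lambda^r$ and $|\beta|\le MD^2$, so the offsets are
positive. Let
\[
  B_0=Z_3\sum_{j=0}^{3r}q_j(Q+1)^j+\mu gZ_1 .
\]
Let $H$ be $1+B_0$ plus the sum of all offsets and all light prices, and
set the budget to $B=QH+B_0$. Finally, give each candidate one more
voter, of price $B+1$, with weights chosen so that every lead equals
$(\mu+1)B$.

The light voters have the following property.
\begin{quote}
$(\dagger)$ Let $0\le x<D^r$. A clause rival has a set of light voters of
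total price $gZ_1+x$ if and only if $x$ satisfies the clause. The probe
$(i,\sigma)$ has such a set if and only if $x_i\ne\sigma$.
\end{quote}
Indeed, $gZ_1+x<(r+1)\rho^{r+1}Z_1$, so such a set has at most $r$
members. Their terms $\tau D^{i-1}$ add up to less than $rD^r\le Z_1$.
Hence these terms add up to $x$ and the multipliers of $Z_1$ add up to
$g$. There are no carries in base $\rho$, so the set has one voter for
each $i$ and exactly one flag equal to $1$. The voter for $i$ must have
$\tau=x_i$. Conversely, every set of this form has price $gZ_1+x$.

\paragraph{From an assignment to a bribery.}
Let $(x,y)$ violate exactly $q_0$ clauses. Assign each satisfied clause
that $x$ does not satisfy to a block $y_i$ that satisfies it, and let
$q_1,\dots,q_r$ be the resulting counts. Bribe $[0,0,0]$ for each violated
clause and $[i,y_i\Lambda^{i-1},y_i^2]$ for each clause assigned to $y_i$.
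For each $i$, bribe the heavy voter of probe $(i,x_i)$ and the voter with
$\eta=y_i$ of anchor $i$. These are $Q$ heavy voters, of $Q$ different
rivals. Their values $\beta$ sum to $0$ and their values $\alpha$ sum to
$-\mu x$.

From each of the other $\mu$ rivals, bribe light voters of total price
$t=gZ_1+x$. This is possible by $(\dagger)$. The total cost is $B$, and
$p$ gains weight $(\mu+1)B-\mu t$. Every rival loses either $\mu t$ or at
least $(\mu+1)H>\mu t$. So the bribery is successful.

\paragraph{From a bribery to an assignment.}
Let $S$ be successful with $\pi(S)\le B$. It has at most $Q$ heavy voters.
Call a rival \emph{plain} if $S$ contains none of its heavy voters. There
are at least $\mu$ plain rivals, and the reference rival is one of them.
Let $t_c$ be the amount spent on light voters of $c$, and let
$L=\sum_ct_c$. Then $w(S)=(\mu+1)\pi(S)-L$, so every plain rival $c$
satisfies
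\[
  \mu t_c-L\ \ge\ (\mu+1)(B-\pi(S))\ \ge\ 0 .
\]
The left-hand sides for any $\mu$ plain rivals have sum at most $0$.
Therefore $\pi(S)=B$, and every plain rival has $t_c=t$, where $t=L/\mu$.
By the choice of $H$, there are exactly $Q$ heavy voters in $S$. The
prices of the reference rival show that $t=x$ or $t=gZ_1+x$ for some
$0\le x<D^r$.

Let $n_j$ count the heavy voters of type $j$ in $S$. With sums of $\alpha$
and $\beta$ taken over the heavy voters in $S$, the equation $\pi(S)=B$
reads
\[
  Z_3\sum_j(n_j-q_j)(Q+1)^j\;+\;Z_2\sum\beta\;+\;
  \Bigl(\sum\alpha+\mu(t-gZ_1)\Bigr)=0 .
\]
The third term has absolute value below $Z_2$, and
$|\sum\beta|\le QMD^2$. Hence all three terms vanish. The first gives
$n_j=q_j$ for all $j$. The third would be negative if $t<D^r$, so
$t=gZ_1+x$.

By $(\dagger)$, probe $(i,x_i)$ is not plain. Its heavy voter is therefore
the only one of type $r+i$ in $S$. The probes thus contribute $-\mu x$ to
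$\sum\alpha$, which cancels $\mu(t-gZ_1)$. Let $\eta_i$ be the value of
the only voter of type $2r+i$ in $S$, and let
$\tau_{i1},\dots,\tau_{iq_i}$ be the values of the voters of type $i$.
What remains of the third term is
\[
  \sum_{i=1}^r\Lambda^{i-1}\Bigl(\sum_h\tau_{ih}-q_i\eta_i\Bigr)=0 .
\]
Each bracket has absolute value below $\Lambda$, so each is zero.
Consequently
\[
  \sum_{i,h}(\tau_{ih}-\eta_i)^2
  =\sum_i\Bigl(\sum_h\tau_{ih}^2-q_i\eta_i^2\Bigr)=\sum\beta=0,
\]
and $\tau_{ih}=\eta_i$ throughout. Set $y_i=\eta_i$. A clause whose rival
is plain is satisfied by $x$. A clause whose rival loses a heavy voter of
type $i\ge1$ is satisfied by $y_i$. At most $q_0$ clauses remain.

\paragraph{Running time.}
The optimum of the Max-SAT instance is thus the least $q_0$ that occurs
in a yes-instance. There are at most $(M+1)^{r+1}$ instances. In each,
$m=O(MD)$ and $n=O(MD^2)$, so $Z_3\le M^{O(1)}D^{r+4}$ and
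$B\le M^{O(1)}D^{r+6}$. It follows that $U\le M^{O(1)}D^{r+9}$ and
$|I|\le M^{O(1)}D^3$. We may take $\kappa$, independently of $r$, large
enough to cover writing the instances down. The total time is then
$M^{O(1)}D^{\gamma(r+9)+3\kappa}$. Since $D=2^{N/(2r)}$, it suffices to
choose $r\ge(9\gamma+3\kappa)/(2\delta)$.
\end{proof}

\begin{corollary}
Suppose that there is no $\delta>0$ for which Max-SAT with clauses of
unbounded width can be solved in time $2^{(1-\delta)N}\poly(N,M)$. Then
plurality-weighted-\$bribery has no FPTAS with running time
$\poly(|I|)\,\eps^{-\gamma}$ for any $\gamma<2$.
\end{corollary}

We turn to upper bounds. Operations below are additions and comparisons
of integers.

\begin{theorem}\label{thm:alg}
For a budget $B\ge1$, plurality-weighted-\$bribery can be solved with
$O(nB^{5/2})$ operations, and it has an FPTAS with running time
$\poly(|I|)\,\eps^{-5/2}$. The problem approval-weighted-\$bribery$'$ has
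an FPTAS with running time $\poly(|I|)/\eps$.
\end{theorem}

\begin{proof}
Consider plurality first, and ignore rivals without supporters. Tables
are indexed by $0,\dots,B$, and we write
$(G*f)(s)=\max_{i\le s}\,(G(i)+f(s-i))$. Let $f_c(b)$ be the largest
weight of a subset of $V_c$ of cost at most $b$. For any table $G$,
Bellman's recurrence~\cite{Bel57} computes $G*f_c$ with $O(|V_c|B)$
operations: take prefix maxima, and then for each $v\in V_c$ replace the
table $G$ by $s\mapsto\max(G(s),G(s-\pi_v)+w_v)$. Starting from
$(0,-\infty,\dots,-\infty)$ gives $f_c$ itself.

As in~\cite{FHH09}, we enumerate the highest score that a rival retains.
Define vectors $\ell^0,\dots,\ell^B$, indexed by rivals, as follows. Let
$\ell^0=0$ and $K_t=\max_c\,(d_c-f_c(\ell^t_c))$. Obtain $\ell^{t+1}$ from
$\ell^t$ by adding $1$ to one coordinate that attains $K_t$. Put
\[
  F_t=\max\Bigl\{\sum_cf_c(b_c)\ :\ b\ge\ell^t,\ \sum_cb_c=B\Bigr\}.
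\]
We claim that the largest margin of a bribery of cost at most $B$ is
$\max_t(F_t-K_t)$. A vector attaining $F_t$ gives a bribery of margin at
least $F_t-K_t$. Conversely, given $S$ of cost at most $B$, choose
$b_c\ge\pi(S_c)$ with sum $B$, and let $t$ be the last index with
$\ell^t\le b$. Some rival attaining $K_t$ has $b_c=\ell^t_c$; for $t=B$
this holds because $b=\ell^B$. For that rival $d_c-w(S_c)\ge K_t$, so
\begin{equation}\label{eq:margin}
  \mar(S)\le w(S)-K_t\le F_t-K_t .
\end{equation}

To compute $F_t$, start from $G=(0,-\infty,\dots,-\infty)$ and, for each
rival $c$ in turn, replace $G$ by
\[
  G'(s)=\max\{G(i)+f_c(s-i)\ :\ 0\le i\le s-\ell^t_c\}.
\]
At the end $F_t=G(B)$. The restriction on $i$ prevents a direct use of
Bellman's recurrence, so we work in blocks of length
$\lambda=\lceil\sqrt B\,\rceil$. For $0\le j\le B/\lambda$, let $G_j$ be
$G$ with all entries beyond index $j\lambda$ replaced by $-\infty$, and
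compute $G_j*f_c$. For $s\ge\ell^t_c$ and
$j=\lfloor(s-\ell^t_c)/\lambda\rfloor$, the entry $G'(s)$ is the maximum
of $(G_j*f_c)(s)$ and the fewer than $\lambda$ terms with
$j\lambda<i\le s-\ell^t_c$. This takes $O(|V_c|B^{3/2})$ operations.
Summing over $c$ and $t$ gives $O(nB^{5/2})$, and back-pointers give the
bribery.

For approval, let $n$ denote the number of useful flips, namely those
that add an approval of $p$ or remove one of a rival. For every
candidate $c$, including $p$, let $f_c(b)$ be the largest weight of
useful flips concerning $c$ that cost at most $b$. If $b$ is spent on
$p$, then rival $c$ requires the least $b'$ with
$f_c(b')\ge d_c-f_p(b)$. This value is nonincreasing in $b$, so one scan
for each rival finds it for all $b$. The time is $\poly(|I|)\,B$.

For both problems we finish by scaling prices, as in~\cite{Fal07}. Let
$u\ge0$ be least such that buying all useful changes of price at most $u$
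succeeds. The optimum lies between $u$ and $nu$, and we may assume $u>0$.
Divide the prices by $\theta=\max(1,\eps u/n)$ and round down. The new
optimum is at most $\min(nu,n^2/\eps)$, and binary search finds an optimal
solution with $\poly(|I|)$ calls to the exact algorithm. At the original
prices this solution is optimal if $\theta=1$. Otherwise it exceeds the
optimum by at most $n\theta=\eps u$.
\end{proof}

The square root in this algorithm may look like an artifact of the
blocks. Our last result shows that no dynamic program in the sense of
Definition~\ref{def:dp} avoids it.

\begin{theorem}\label{thm:dp}
Every instance of plurality-weighted-\$bribery with $n$ voters and optimal
cost $B\ge1$ is solved by a dynamic program with $O(nB^{5/2})$ nodes. For
every $\delta>0$ there are instances with arbitrarily large optimal cost
$B$, at most $B^{\delta}$ voters, and all weights and prices at most
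$B^{1+\delta}$, such that every dynamic program solving one of them has at
least $B^{5/2-\delta}$ nodes.
\end{theorem}

\begin{proof}
For the upper bound, run the algorithm above with the optimal cost as its
budget. Turn sums into join nodes and maxima into choice nodes, keeping
only the inputs that attain each maximum and discarding entries equal to
$-\infty$. Let the output choose among the $F_t$ that maximize $F_t-K_t$.
A derivation from such an $F_t$ yields a set $S$ with $w(S)=F_t$ and
$w(S_c)=f_c(b_c)$ for some $b\ge\ell^t$, so $S$ is successful. For a best
bribery, both inequalities in~\eqref{eq:margin} are tight and $t$
maximizes $F_t-K_t$. Its derivation in the recurrence has weight $F_t$, so
it attains every maximum it passes through and is kept.

For the lower bound, fix a large integer $r$, and let $k=3r$ and $R=20r$.
Let $T$ be an integer tending to infinity and put $X=T^2$. Hidden
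constants may depend on $r$, and $\tilde O$ also hides powers of
$\log X$. We construct a random best bribery whose derivation must pass
through a node that determines three things: the final score, a partial
sum, and half of the digits of one more number.

\paragraph{The weights.}
Let $D=\lceil X^{3/r}\rceil$. Choose a list $\sigma_1,\dots,\sigma_D$ of
elements of $\{1,\dots,X\}$ such that every nontrivial character of
$\mathbb Z_X$ has average of absolute value at most $X^{-1/r}$ on the
list. By Hoeffding's inequality, a random list fails with probability at
most $4X\exp(-DX^{-2/r}/4)=o(1)$. Fourier inversion modulo $X$ gives the
following.
\begin{quote}
$(\ddagger)$ A sum of $r$ or more independent uniform entries of the list
takes any given value with probability at most $2/X$.
\end{quote}
Let $Y$ be a sum of $k$ such entries. Let $\Gamma$ be the set of integers
$y\ge X/8$ with
\begin{equation}\label{eq:good}
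  \Pr[Y=y]\ge\frac1{4kX}\qquad\text{and}\qquad
  \Pr[y\le Y<y+T]\ge\frac T{4kX}.
\end{equation}
The values that fail the first inequality have total probability at most
$1/4$. The same holds for the second. Indeed, cut $\{1,\dots,kX\}$ into
$kX/T$ intervals of length $T$. In each interval the failing values lie in
$[y,y+T)$, where $y$ is the smallest of them. By $(\ddagger)$, at least
$X/4$ values satisfy both inequalities, and so $|\Gamma|\ge X/8$.

\paragraph{The election.}
There are $m=\lceil\log^2X\rceil$ rivals. Each has \emph{slots}
$0,\dots,k$ of $D$ voters each. The weights in each of the slots
$1,\dots,k$ are $\sigma_1,\dots,\sigma_D$. The weights in slot $0$ are
$kX+\sigma_1,\dots,kX+\sigma_D$. Each rival has one more supporter, of a
weight $d$ chosen below. Candidate $p$ has one supporter, whose weight is
that of all the slots of one rival. Thus every lead is $d$. Prices equal
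weights, except that they are doubled for the supporters of one rival
$c_1$. Write $L_c(S)=w(S)+w(S_c)$. Then $S$ is successful exactly when
$L_c(S)\ge d$ for all $c$, and $\pi(S)=L_{c_1}(S)$.

Draw a bribery $S$ as follows. Choose $\ell$ uniformly from $\Gamma$.
Declare $c_1$ \emph{tight}, and independently declare each other rival
\emph{tight}, \emph{near}, or \emph{far}, with equal probabilities. Then
make the following choices independently. For a far rival, take one
uniform voter from slot $0$. For any other rival, take one uniform voter
from each of the slots $1,\dots,k$. For a tight rival, condition on the
total weight being $\ell$. For a near rival, condition on its lying in
$[\ell,\ell+T)$. In all cases $e_c=w(S_c)-\ell$ is nonnegative.

This distribution does not depend on $d$, and
$X/8\le w(S)+\ell\le(m+1)(k+1)X$. Let $d$ be the most likely value of
$w(S)+\ell$, and let $E$ be the event $w(S)+\ell=d$. Then
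\[
  X/8\le d=\tilde O(X),\qquad \Pr[E]\ge1/\tilde O(X).
\]
On $E$ we have $L_c(S)=d+e_c$ and $e_{c_1}=0$, so $S$ is successful and
costs $d$. No successful bribery costs less, and no bribery of cost $d$
has positive margin. Hence the optimal cost is $B=d$, and on $E$ the
bribery $S$ is best.

\paragraph{What a node determines.}
Take a program with $s$ nodes that solves this instance. We may assume
$s\le X^3$. For a node $g$ and a rival $c$, let $\alpha_c(g)$ be the least
total of $L_c$ over the leaves of a derivation from $g$, counted with
multiplicity. These numbers depend only on the program and the election.

For each outcome in $E$, fix a simple derivation of $S$. Let $z$ be a
vertex of this tree, let $g(z)$ be its node in the program, and let $A(z)$
be the set of voters below it. Then
\begin{equation}\label{eq:alpha}
  L_c(A(z))-e_c\ \le\ \alpha_c(g(z))\ \le\ L_c(A(z)).
\end{equation}
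The upper bound is immediate. For the lower bound, replace the subtree at
$z$ by one attaining $\alpha_c(g(z))$. The result yields a successful
bribery, so $\alpha_c(g(z))+L_c(S\setminus A(z))\ge d$.

Say that $c$ is \emph{inside} $z$ if $S_c\subseteq A(z)$, \emph{outside}
$z$ if $S_c\cap A(z)=\emptyset$, and \emph{split} at $z$ otherwise. Far
rivals are never split. For an integer $0\le a\le d$, let
\[
  C(g,a)=\{c:\alpha_c(g)>a\},\qquad C(z)=C\bigl(g(z),w(A(z))\bigr).
\]
By~\eqref{eq:alpha}, a rival inside $z$ has
$\alpha_c(g(z))\ge w(A(z))+\ell$, and a rival outside $z$ has
$\alpha_c(g(z))\le w(A(z))$. So $C(z)$ contains all rivals inside $z$ and
none outside $z$.

\paragraph{Regular outcomes.}
Call an outcome in $E$ \emph{regular} if
\begin{itemize}
\item[(i)] fewer than $R$ rivals are split at each vertex of its
derivation, and
\item[(ii)] whenever a set $C(g,a)$, the complement of such a set, or a
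difference of two such sets has at least $m/20$ members, it contains at
least $2R$ rivals of each of the three kinds.
\end{itemize}
Condition (ii) concerns $X^{O(1)}$ fixed sets. By Chernoff's bound it
fails with probability at most $X^{O(1)}e^{-\Omega(m)}=X^{-\omega(1)}$.

For (i), condition on $\ell$ and on the kinds of the rivals. Consider a
tight or near rival, a nonempty proper subset $J$ of the slots
$1,\dots,k$, and an interval of $T$ integers. We claim that the weight
chosen from $J$ lies in the interval with probability $O(T^{-1/r})$.

Let $q$ be the largest probability that one entry of the list lies in an
interval of $2T$ integers. By $(\ddagger)$, $q^r\le2rT\cdot2/X=4r/T$. Now
draw the $k$ voters without conditioning. The event in question, together
with the condition on the total, confines the weights from $J$ and from
its complement to fixed intervals of $2T$ integers. The smaller side falls
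into its interval with probability at most $q$. The larger side has at
least $r$ slots. It then makes the total correct with probability at most
$2/X$ for a tight rival and $2T/X$ for a near one. Dividing by the bounds
in~\eqref{eq:good} gives at most $8kq$, as claimed.

Suppose that $R$ rivals are split at a vertex $z$, and put $g=g(z)$ and
$a=w(A(z))$. By~\eqref{eq:alpha}, the weight that each of them contributes
to $A(z)$ lies in $[\alpha_c(g)-a,\ \alpha_c(g)-a+T)$. There are at most
$s(d+1)(m2^k)^R=\tilde O(X^4)$ choices of $g$, $a$, the rivals, and their
sets of slots. By independence, each choice has probability
$O(T^{-R/r})=O(X^{-10})$. Hence the regular outcomes have probability at
least $\Pr[E]/2$ for large $X$.

\paragraph{Choosing a vertex.}
Fix a regular outcome. Walk down its derivation from the root, moving at
each join to a child with the most rivals inside. A rival inside the
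parent is inside one child or split at both. So one step takes the number
of rivals inside from $i$ to at least $(i-R)/2$. This number starts at $m$
and ends at most at $1$. Let $u$ and $v$ be the first vertices at which it
is at most $m/2$ and at most $m/8$, respectively. It is then at least
$m/4-R$ at $u$ and at least $m/16-R$ at $v$.

By (i), each of $C(v)$, $C(u)\setminus C(v)$, and the complement of $C(u)$
has at least $m/20$ members. By (i) and (ii) we can therefore select
\begin{itemize}
\item one tight rival and $r$ far rivals outside $u$,
\item one tight rival and $r$ far rivals inside $v$, and
\item a near rival $c^*$ that is inside $u$ and outside $v$.
\end{itemize}
Let $z$ be the first vertex of the walk such that $A(z)$ contains at most
$2r$ of the $3r$ voters in $S_{c^*}$. It lies strictly below $u$, and at
or above $v$, and its parent is a join. If $A(z)$ contains at least $r$ of
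these voters, put $z'=z$. Otherwise let $z'$ be the sibling of $z$. In
both cases $A(z')$ contains at least $r$ voters of $S_{c^*}$.

The \emph{record} of the outcome lists the program node of the parent of
$z$, which of its inputs give $z$ and $z'$, and the selected rivals in
their roles. For each of $z$ and $z'$, it also lists the rivals split
there and the slots that they contribute. There are $\tilde O(s)$ possible
records.

A record determines $a=w(A(z))$ and $a'=w(A(z'))$, by~\eqref{eq:alpha}
applied to the selected tight rival outside $u$. It determines $\ell$,
because the selected tight rival inside $v$ has $\alpha_c(g(z))=a+\ell$.
It therefore determines $C(z)$ and $C(z')$, and with them which unsplit
rivals are inside. Thus it determines two unions of slots, $P$ and $P'$,
such that
\[
  A(z)=S\cap P,\qquad A(z')=S\cap P'.
\]
Each union has all slots of the rivals inside, no slots of the rivals
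outside, and the listed slots of the split rivals.

\paragraph{The probability of a record.}
Fix a record that occurs, and reveal the random choices in four stages.

First reveal $\ell$, the kinds of all rivals, and the choices of all
rivals other than $c^*$ and the $2r$ selected far rivals. The value $\ell$
agrees with the record with probability at most $8/X$. We may assume that
the kinds of the selected rivals agree too.

Second, reveal the choice for $c^*$. Let $J$ be the set of its slots among
$1,\dots,k$ that lie in $P'$, so that $|J|\ge r$. Suppose that $z'=z$.
Then at least $r$ slots are not in $J$, and~\eqref{eq:alpha} confines the
weight from $J$ to a fixed interval of $T$ integers. By $(\ddagger)$
and~\eqref{eq:good}, this has probability at most
\[
  \frac{4kX}{T}\Bigl(\frac{2T}{X}\Bigr)^2=\frac{16k}{T}.
\]
Suppose instead that $z'$ is the sibling of $z$. Then all selected far
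rivals are outside $z'$, so the equation $w(S\cap P')=a'$ prescribes the
weight from $J$ exactly. This has probability at most
$(4kX/T)(2/X)=8k/T$.

Third, reveal the choices for the $r$ selected far rivals inside $v$. The
equation $w(S\cap P)=a$ prescribes their total weight. Fourth, reveal the
choices for the $r$ selected far rivals outside $u$. The event $E$
prescribes their total weight. By $(\ddagger)$, each of these two stages
succeeds with probability at most $2/X$.

Each record thus has probability $O(X^{-3}/T)=O(X^{-7/2})$. Summing over
the records gives
\[
  1/\tilde O(X)\ \le\ \Pr[E]/2\ \le\ \tilde O(s)\,X^{-7/2},
\]
so $s\ge X^{5/2}/(\log X)^{O(1)}$. The election has $\tilde O(X^{3/r})$
voters, its weights and prices are $\tilde O(X^{1+3/r})$, and
$B=X^{1+o(1)}$. Taking $r>3/\delta$ completes the proof.
\end{proof}

\section{Discussion and Open Problems}

The two approximation schemes of~\cite{Fal07} share a proof, but the two
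problems behave differently at high precision. Approval needs only linear
dependence on $1/\eps$. Plurality needs exponent at least $2$, unless
Max-SAT of unbounded width admits an exponential speedup. We attain
exponent $5/2$, and the exact algorithm inside our scheme has the best
exponent possible for a dynamic program that keeps ties.

We have not determined the exponent for unrestricted algorithms.
Theorem~\ref{thm:dp} does not apply to methods that discard tied solutions
or use algebraic cancellation. There is also an obstacle to raising the
bound of Theorem~\ref{thm:main}. The number $F_t$ is an entry of the
$(\max,+)$-convolution of $m$ truncated tables, and only one table changes
from $t$ to $t+1$. With a balanced tree over the rivals, all the $F_t$ can
be found from $O(m+B\log m)$ convolutions of length $B+1$. A lower bound
with exponent above $2$ would therefore give a polynomially superlinear
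lower bound for this convolution, under the same assumption.

Two further questions seem natural. Both of our constructions use a
growing number of candidates, and we do not know the right exponent when
that number is fixed. We also made no attempt to optimize the dependence
on the number of voters, and it would be interesting to know how it trades
off against the dependence on $1/\eps$.

\end{document}
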